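\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Identifying Causal Effects in Linear Non-Gaussian Models\\ with Arbitrary Latent Structure and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which causal effects are compatible with the observed distribution of a linear non-Gaussian model with latent variables. For acyclic models, Salehkaleybar, Ghassami, Kiyavash and Zhang counted $\prod_i r_i$ effect matrices, where $r_i$ is the number of variables with the same observed descendants as the observed variable $i$. Many of these matrices require finely tuned coefficients or contradict the graph. We determine exactly which ones remain for generic coefficients, with no restriction on the latent structure, in three settings: an unknown acyclic graph, an unknown graph that may have cycles, and an arbitrary known graph. In the first setting the count is again a product, computable from the graph in polynomial time, and it can be exponentially smaller than $\prod_i r_i$. For a known graph the compatible matrices form one orbit of an explicit permutation group. This yields necessary and sufficient conditions for generic identifiability of every total and direct effect in every directed graph. Finally, we prove that deciding identifiability with a known graph is polynomial-time equivalent to graph isomorphism, even for acyclic graphs with three observed variables.
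\end{abstract}

\section{Introduction}

Observational data can predict the outcome of an intervention only to the extent that the causal models fitting the data agree on it. For linear acyclic models with independent non-Gaussian noises and no latent variables, just one model fits \citep{shimizu}. With latent variables several models may fit, and it becomes important to know the full list of effects that they predict.

\citet{hoyer} connected this question with overcomplete independent component analysis (ICA). They also showed that an acyclic model can be rewritten in a \emph{canonical} form, in which latent variables have no parents. \citet[Section 4.2]{source} proved that faithful acyclic models give $\prod_i r_i$ effect matrices. Here $r_i$ counts the variables, after redundant ones are absorbed, whose observed descendants are those of the observed variable $i$. For canonical acyclic models, \citet{yang} narrowed the list under a stronger faithfulness assumption, \citet{tramontano} found complete polynomial-time criteria for single effects, and \citet{schkoda} counted the solutions when the graph is known. These results do not settle the general case, because passing to the canonical form discards constraints that can identify an effect (Example~\ref{ex:known}).

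For general latent structure, \citet{adams} characterized when an entire acyclic model is identifiable. \citet{dai} characterized when two graphs, possibly cyclic, generate the same set of distributions. Effects pose a further question, since a single graph can carry several parameter values with the same distribution. On that question, \citet{boushehrian} recently gave a complete answer for direct effects in fully observed cyclic graphs. With latent variables they obtained sufficient conditions, assuming that no latent variable has an observed parent.

We give the exact list of compatible effect matrices for every directed graph and generic coefficients (Theorem~\ref{thm:main}). When the true graph is acyclic, the counts compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Competing models & Number of effect matrices & Reference\\
\hline
faithful, on any acyclic graph & $\prod_i r_i$ & \citet{source}\\
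generic, on any directed graph & $\prod_i q_i$ & Theorem~\ref{thm:main}(b)\\
generic, on any acyclic graph & $\prod_i a_i$ & Theorem~\ref{thm:main}(a)\\
arbitrary, on the true graph & $\prod_i s_i$ & Theorem~\ref{thm:main}(c)\\
\hline
\end{tabular}
\end{center}
We have $s_i\le a_i\le q_i\le r_i$. Each inequality can be strict, and all are equalities for transitively closed graphs. The middle two rows assume a rank form of faithfulness, which is stronger than the one in the first row but still holds almost everywhere. No further algebraic genericity assumption can lower our counts. From the list we derive complete criteria for single effects (Theorem~\ref{thm:single}). With a known graph, checking these criteria is as hard as graph isomorphism once either latent parents or cycles are allowed (Theorem~\ref{thm:gi}). So the polynomial-time result of \citet{tramontano} extends in either direction if and only if graph isomorphism can be solved in polynomial time.

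Several of our tools are borrowed. The rank function we use defines a strict gammoid \citep{mason}, which is dual to a transversal matroid \citep{ingleton}. The latent part of Lemma~\ref{lem:ranks} is the classical uniqueness of the maximal presentation of such a matroid \citep{bondy}. \citet{dai} applied this theory to causal models, and they traverse equivalence classes by rank-preserving edge changes and by the cycle reversals of \citet{lacerda}. Our closure is built from such edge additions, and Theorem~\ref{thm:main}(b) is essentially their equivalence expressed in terms of effects. To our knowledge, parts (a) and (c), the resulting criteria and the complexity classification are new.

Section 2 sets up the model. Section 3 introduces the closure of a graph and shows that the data determine it. Section 4 contains the main theorem and the criteria, Section 5 treats their complexity, and Section 6 concludes.

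\section{Problem Definition}

\subsection{Notations}

Unless stated otherwise, a graph is directed and has no self-loops, but it may have cycles. Its vertex set $V=\{1,\dots,p\}$ consists of the observed vertices $O=\{1,\dots,p_o\}$ and the latent vertices $L=V\setminus O$. Paths are directed and may have length zero. We write $\des_o(u)$ for the set of observed vertices reachable from $u$, and $C_u$ for the set consisting of $u$ and its children. For $Y\subseteq V$ and $Z\subseteq O$, let $\rho(Y,Z)$ be the largest number of vertex-disjoint paths from $Y$ to $Z$, and put $\rho(Y)=\rho(Y,O)$. A sub- or superscript indicates the graph when needed.

Unit vectors are denoted by $e_v$, and $\R^Y$ is the space of vectors supported on $Y$. A statement holds for \emph{generic} points of a real vector space if it holds outside the zero set of a nonzero polynomial. A rational map is \emph{dominant} if its image lies in no such zero set. A dominant map sends generic points to generic points.

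\subsection{System Model}

Let $\cW(G)$ be the space of real $p\times p$ matrices $W$ whose $u$-th column $w_u$ is supported on $C_u$ for each $u$. A \emph{model} on $G$ is a system
\[
WX=N,
\]
where $W\in\cW(G)$ has nonzero principal minors and the coordinates of $N$ are independent and non-Gaussian (constants count as Gaussian). Dividing each equation by its diagonal coefficient gives the usual form $X=AX+N'$. The condition on minors makes the system uniquely solvable under every intervention. On a directed acyclic graph (DAG) it only says that the diagonal is nonzero.

The observed vector is $X_O=MN$, where $M=M(W)=(W^{-1})_{O,V}$ is the mixing matrix. Its columns are denoted by $m_v$. It is determined by the relations
\begin{equation}\label{eq:basic}
Mw_x=e_x\quad(x\in O),\qquad Mw_l=0\quad(l\in L).
\end{equation}
Hence $\ker M=\spn\{w_l:l\in L\}$. Also, \emph{adding a multiple of a latent column of $W$ to another column does not change $M$}.

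Put $S=(M_{O,O})^{-1}=W_{O,O}-W_{O,L}W_{L,L}^{-1}W_{L,O}$. For distinct $i,j\in O$, the total and the direct effect of $j$ on $i$ are
\[
T_{ij}=M_{ij}/M_{jj},\qquad D_{ij}=-S_{ij}/S_{ii},
\]
and $T_{ii}=1$, $D_{ii}=0$. They measure the response of $X_i$ to an intervention on $X_j$ when the remaining observed variables are left free or held fixed, respectively. Each of $T$ and $D$ is equivalent to $M_{O,O}$ up to column scaling, so counting one counts the other. On a DAG they are the matrices $\mathbf{B_o}$ and $\mathbf{D}$ of \citet{source}.

We use Cram\'er's theorem that a sum of independent non-Gaussian variables is non-Gaussian, and the following two known results.

\begin{proposition}[\citealp{lindstrom,talaska}; see also \citealp{dai}]\label{prop:link}
For invertible $W\in\cW(G)$ we have $\rank M_{Z,Y}\le\rho(Y,Z)$ for all $Y\subseteq V$ and $Z\subseteq O$. Equality holds for generic $W$.
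\end{proposition}

\begin{proposition}[\citealp{klr,eriksson}]\label{prop:ica}
Suppose that $MN$ and $\tilde M\tilde N$ have the same law, that each of $N,\tilde N$ has independent non-Gaussian coordinates, and that each of $M,\tilde M$ has nonzero, pairwise non-proportional columns. Then $\tilde M$ equals $M$ up to permuting and rescaling columns.
\end{proposition}

\begin{definition}
An invertible $W\in\cW(G)$, or a model with this matrix, is \emph{rank-faithful} if equality holds throughout Proposition~\ref{prop:link}. The graph $G$ is \emph{minimal} if $\rho(Y)=|Y|$ whenever $|Y|\le2$. A model on any graph with observed set $O$ is \emph{compatible} with the true model if it gives the same law to $X_O$.
\end{definition}

Rank faithfulness is the bottleneck faithfulness of \citet{adams}, restricted to observed targets. It survives small perturbations within $\cW(G)$. Minimality says that a generic $M$ meets the hypothesis of Proposition~\ref{prop:ica}. The next lemma, proved in Appendix A, reduces every graph to a minimal one. It follows the absorption of \citet{source} and its cyclic version in \citet{dai}.

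\begin{lemma}\label{lem:reduce}
From any $G$ one can compute in polynomial time a minimal graph $G'$ with the same observed set, acyclic if $G$ is, with the following properties.
\begin{enumerate}
\item[(i)] Every model on $G$ reduces to a model on $G'$ with the same observed law and the same effects. The reduction preserves genericity, rank faithfulness and infinite divisibility of the noises.
\item[(ii)] Every model on $G'$ with generic coefficients and infinitely divisible noises arises in this way.
\end{enumerate}
\end{lemma}

\section{Identifying the Closure of the Causal Graph}

For $Y\subseteq V$ let $\cl(Y)=\{v:\rho(Y\cup\{v\})=\rho(Y)\}$. Under rank faithfulness, $v\in\cl(Y)$ means that $m_v\in\spn\{m_y:y\in Y\}$. A set $Y$ with $\cl(Y)=Y$ is a \emph{flat}.

\begin{definition}
Put $F_u=\cl(C_u)$. The \emph{closure} $\bar G$ of $G$ has an edge $u\to v$ for each $v\in F_u\setminus\{u\}$. A \emph{component} is a strongly connected component of $\bar G$, and $Q_u$ is the component containing $u$.
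\end{definition}

The closure can be computed by maximum flows. Our first lemma shows that ranks determine it, up to the labels of the latent sets $F_l$. Its proof is in Appendix B.

\begin{lemma}\label{lem:ranks}
Let $G,H$ be graphs on $V$ with observed set $O$. Let $\pi$ be a permutation of $V$ such that $\rho_H(Y,Z)=\rho_G(\pi Y,Z)$ for all $Y\subseteq V$, $Z\subseteq O$. Then there is a permutation $\tau$ of $V$, fixing $O$ pointwise, with $\pi(F^H_u)=F^G_{\tau(u)}$ for all $u$.
\end{lemma}

The second lemma shows that the added edges contribute only redundant parameters.

\begin{lemma}\label{lem:birational}
Let $d$ be the number of edges of $\bar G$ that are not in $G$. There is a real rational map $\Phi:\cW(G)\times\R^d\dashrightarrow\cW(\bar G)$, with a real rational inverse, such that $M(\Phi(W,t))=M(W)$. In particular $\rho_{\bar G}=\rho_G$.
\end{lemma}

\begin{proof}
Let $G^+$ be obtained by adding one edge $u\to v$ with $v\in F_u\setminus C_u$. For generic $W$, the column $m_v$ is a combination of the $m_c$ with $c\in C_u$. So some $z\in\ker M$ has $z_v=1$ and support in $C_u\cup\{v\}$. If $u$ is latent, subtracting a multiple of $w_u$ preserves these properties. In either case we can therefore take
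\[
z=\sum_{l\in L\setminus\{u\}}\lambda_lw_l .
\]
The requirements on $z$ are linear equations in $\lambda$ whose coefficients do not involve $w_u$. They are generically solvable, so they have a solution that is a rational function of the other columns.

The map $(W,t)\mapsto W+tze_u^{\top}$ takes values in $\cW(G^+)$ and preserves $M$. It has a rational inverse, because $t$ is the new $(v,u)$ entry and $z$ is computed from unchanged columns. Proposition~\ref{prop:link} now gives $\rho_{G^+}=\rho_G$, so $G^+$ has the same closure as $G$. Add the remaining edges one at a time and compose the maps.
\end{proof}

It follows that $\des_o$ is the same in $G$ and $\bar G$, and so it is constant on each component. The closure of a DAG may have cycles, but they are of a limited kind.

\begin{lemma}\label{lem:dag}
Let $G$ be a DAG.
\begin{enumerate}
\item[(i)] If $l\in F_u$ is latent and is not a descendant of $u$ in $G$, then $F_l\subseteq F_u$.
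\item[(ii)] For $i\in O$, the only observed vertex of $Q_i$ is $i$, and $Q_i\subseteq F_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $m_c$ depends only on the columns of $W$ indexed by descendants of $c$. Thus $w_l$ affects neither $E=\spn\{m_c:c\in C_u\}$ nor the vectors $m_c$ for children $c$ of $l$. By \eqref{eq:basic}, for generic $W$,
\[
\sum_{c\in C_l\setminus\{l\}}W_{cl}\,m_c=-W_{ll}\,m_l\in E .
\]
Varying one coefficient $W_{cl}$ at a time shows that each of these $m_c$ lies in $E$. So $C_l\subseteq F_u$, and hence $F_l\subseteq F_u$.

(ii) Every vertex of $Q_i$ has the same observed descendants as $i$. Those other than $i$ are therefore proper ancestors of $i$ in $G$, and they are latent by acyclicity. A path in $\bar G$ from $i$ to a vertex of $Q_i$ stays in $Q_i$. By (i) and induction along the path, it stays in $F_i$.
\end{proof}

\section{Identifying Causal Effects among Observed Variables}

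We begin with two examples in which descendant sets overstate the ambiguity. We then describe all compatible effects, and finally decide when a given effect is unique.

\subsection{Examples of Spurious Solutions}

\begin{example}\label{ex:tuned}
Let $x\to y\to z$ be observed, with weights $\alpha$ and $\beta$. Let a latent vertex $l$ point to $x$ and $z$ with weights $1$ and $\gamma$. Then $m_x=(1,\alpha,\alpha\beta)^\top$ and $m_l=(1,\alpha,\alpha\beta+\gamma)^\top$ have the same support, so $r_x=2$. Exchanging these columns gives a model with an edge $x\to z$ of weight $\gamma$ and an edge $l\to z$ of weight $-\gamma$. No total effect vanishes in this second model, but the paths $l\to x\to z$ and $l\to z$ cancel exactly. Here $\bar G=G$, so Theorem~\ref{thm:main} shows that every compatible rank-faithful model has the true effects. On $n$ disjoint copies of the graph, the count drops from $2^n$ to $1$.
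\end{example}

\begin{example}\label{ex:known}
Let $x,y_1,y_2$ be observed, with $x\to y_1,y_2$. Let latent vertices $l,l'$ point to all three, and let a latent vertex $e$ point to $l$ and $l'$. Then
\[
F_x=F_l=F_{l'}=V,\qquad F_e=\{e,l,l'\},\qquad F_{y_1}=\{y_1\},\qquad F_{y_2}=\{y_2\}.
\]
Four columns of $M$ have full support. Three of them, $m_e,m_l,m_{l'}$, lie in a plane. If the graph is known, this singles out $m_x$ and identifies all effects. The canonical graph has three parentless latent vertices pointing to $x,y_1,y_2$, and it admits four solutions.
\end{example}

\subsection{Identifying the Set of All Compatible Effects}

Each of the three settings has its own combinatorial object.

\begin{definition}\label{def:objects}
(a) A \emph{peeling} of a component $Q$ is a sequence $(v_1,u_1),\dots,(v_n,u_n)$ in which both $(v_t)$ and $(u_t)$ list the elements of $Q$, the vertices $u_1,\dots,u_{n-1}$ are latent, $v_t\in F_{u_t}$ for all $t$, and
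\begin{equation}\label{eq:peel}
t<s\ \text{ and }\ v_t\in F_{u_s}\quad\Longrightarrow\quad F_{u_t}\subseteq F_{u_s}.
\end{equation}
Its \emph{root} is $v_n$. For a DAG and $i\in O$, let $A_i$ be the set of roots of peelings of $Q_i$, and let $a_i=|A_i|$.

(b) A \emph{cycle cover} is a permutation $\sigma$ of $V$ with $\sigma(u)\in F_u$ for all $u$. Its nontrivial cycles are cycles of $\bar G$, so it maps each component onto itself. Let $q_i=|Q_i|$.

(c) Let $\Gamma$ be the group of pairs $(\pi,\tau)$ of permutations of $V$ such that $\tau$ fixes $O$ pointwise and $\pi(F_u)=F_{\tau(u)}$ for all $u$. For $i\in O$ let
\[
s_i=\bigl|\{\pi(i):(\pi,\tau)\in\Gamma,\ \pi\text{ fixes }1,\dots,i-1\}\bigr| .
\]
\end{definition}

Recall that $r_i=|\{v\in V:\des_o(v)=\des_o(i)\}|$. For a map $\sigma$ into $V$ whose domain contains $O$, write $T^\sigma_{ij}=M_{i,\sigma(j)}/M_{j,\sigma(j)}$. This is the effect matrix obtained by assigning the column $m_{\sigma(j)}$ to each observed $j$.

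\begin{theorem}\label{thm:main}
Let $G$ be a minimal graph. For generic $W\in\cW(G)$ and every $N$, the following hold.
\begin{enumerate}
\item[(a)] If $G$ is a DAG, the total effect matrices of compatible rank-faithful models on DAGs are exactly the $T^\sigma$ with $\sigma(i)\in A_i$ for all $i\in O$. There are $\prod_ia_i$ of them.
\item[(b)] The total effect matrices of compatible rank-faithful models on arbitrary graphs are exactly the $T^\sigma$ with $\sigma$ a cycle cover. If $G$ is a DAG, there are $\prod_iq_i$ of them.
\item[(c)] The total effect matrices of compatible models on $G$, faithful or not, are exactly the $T^\pi$ with $(\pi,\tau)\in\Gamma$. There are $\prod_is_i$ of them.
\end{enumerate}
Moreover, let a nonzero polynomial $f_H$ on $\cW(H)$ be fixed in advance for each graph $H$ on $V$. For generic $W$, every listed matrix is attained by a compatible model $(\tilde W,\tilde N)$ of the stated kind, on some $H$, with $f_H(\tilde W)\ne0$ and with $\tilde N$ a permutation of $N$.

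If $G$ is a DAG, then $s_i\le a_i\le q_i\le r_i$, with equality throughout when $G$ is transitively closed.
\end{theorem}

\begin{proof}
\emph{Step 1: compatible models permute columns.} Let $(\tilde W,\tilde N)$ be a compatible model on $H$, with mixing matrix $\tilde M$. In (a) and (b), Lemma~\ref{lem:reduce} lets us assume that $H$ is minimal, and then Proposition~\ref{prop:ica} applies. In (c), delete the zero columns of $\tilde M$ and merge proportional ones. The merged noises are non-Gaussian, so Proposition~\ref{prop:ica} shows that $p$ columns remain. Hence nothing was deleted or merged.

In all cases we may thus take $H$ to have vertex set $V$, and there is a permutation $\pi$ such that $\tilde m_v$ is a nonzero multiple of $m_{\pi(v)}$ for all $v$. The total effect matrix of the model is $T^\pi$, and
\[
\rho_G(\pi Y,Z)=\rank\tilde M_{Z,Y}\le\rho_H(Y,Z).
\]
In (a) and (b), equality holds by rank faithfulness. In (c) we have $H=G$, so the two sides have the same sum over all $Y$, and equality holds again. Lemma~\ref{lem:ranks} provides $\tau$ with $\pi(F_u^H)=F_{\tau(u)}$.

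\emph{Step 2: no other matrices occur.} In (c), Step 1 says that $(\pi,\tau)\in\Gamma$. In (a) and (b), rename each vertex $u$ of $H$ as $\tau(u)$, and put $\sigma=\pi\tau^{-1}$. Then $\sigma$ agrees with $\pi$ on $O$, and
\[
\sigma(F^H_u)=F_u,\qquad \rho_H(Y,Z)=\rho_G(\sigma Y,Z).
\]
Since $u\in F_u^H$, the permutation $\sigma$ is a cycle cover.

In (a), fix $i\in O$. List $Q_i$ as $u_1,\dots,u_n$ in a causal order of $H$, ancestors first, and put $v_t=\sigma(u_t)$. The $v_t$ also list $Q_i$. Each $v_t$ reaches $i$ in $G$, so each $u_t$ reaches $i$ in $H$. Thus $u_n=i$, and the other $u_t$ are latent by Lemma~\ref{lem:dag}(ii). If $t<s$ and $v_t\in F_{u_s}$, then $u_t\in F^H_{u_s}$. Lemma~\ref{lem:dag}(i), applied to $H$, gives $F^H_{u_t}\subseteq F^H_{u_s}$, and applying $\sigma$ gives \eqref{eq:peel}. We have found a peeling with root $\sigma(i)$.

\emph{Step 3: every listed matrix occurs.} Let $\bar W=\Phi(W,t)$ with $(W,t)$ generic. This is a generic element of $\cW(\bar G)$ with mixing matrix $M$. In each case we construct a graph $H$ and a dominant rational map $\bar W\mapsto\tilde W\in\cW(H)$ that permutes the columns of $M$ as required. Permuting $N$ in the same way leaves $X_O$ unchanged. By dominance, $\tilde W$ has nonzero principal minors, is rank-faithful and satisfies $f_H(\tilde W)\neq0$, for generic $(W,t)$. There are finitely many constructions, so for generic $W$ some $t$ works for all of them.

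For (c), let $(\pi,\tau)\in\Gamma$ and define
\begin{equation}\label{eq:theta}
(\Theta\bar W)_{vu}=\bar W_{\pi(v),\tau(u)} .
\end{equation}
Since $\pi(F_u)=F_{\tau(u)}$, the map $\Theta$ is a linear automorphism of $\cW(\bar G)$. Since $\tau$ fixes $O$ pointwise, the $v$-th column of $M(\Theta\bar W)$ is $m_{\pi(v)}$. Take $H=G$, and let $\tilde W$ be the $\cW(G)$ coordinate of $\Phi^{-1}(\Theta\bar W)$.

For (b), let $\sigma$ be a cycle cover. Define $H$ by $C^H_u=\sigma^{-1}(F_u)$, a set that contains $u$. The rule $\tilde W_{vu}=\bar W_{\sigma(v),u}$ is a linear isomorphism onto $\cW(H)$, and $\tilde m_v=m_{\sigma(v)}$.

For (a), choose a peeling of each $Q_i$, $i\in O$, with the prescribed root. Every remaining component is latent. By Lemma~\ref{lem:dag}(i), listing it in a causal order of $G$ with $v_t=u_t$ gives a peeling. Define the permutation $\sigma$ by $\sigma(u_t)=v_t$ in every component.

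Now perform the following elimination on $\bar W$ in each component. For $t=1,\dots,n-1$, subtract multiples of the latent column $u_t$ from the columns $u_s$, $s>t$, so as to clear their entries in row $v_t$. This preserves $M$. Only columns with $v_t\in F_{u_s}$ are altered, so by \eqref{eq:peel} every column $u$ stays supported on $F_u$. At the end, column $u_s$ is supported on
\[
C'_{u_s}=F_{u_s}\setminus\{v_1,\dots,v_{s-1}\}.
\]
On matrices that already have these supports and have nonzero entries at all positions $(v_t,u_t)$, the elimination is defined and is the identity. It is therefore a well-defined dominant rational map to the space of matrices with these supports.

Finally, permute the rows by $\sigma$ as in (b), and define $H$ by $C^H_u=\sigma^{-1}(C'_u)$. An edge $u\to u'$ of $H$ means that $\sigma(u')\in C'_u$, and $\sigma(u')$ lies in the component of $u'$. So the edge leads either to a later component in a topological order of the components of $\bar G$, or to a later position in the same peeling. Hence $H$ is acyclic.

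\emph{Step 4: counting.} The columns of $M$ are pairwise non-proportional, so $T^\sigma$ determines the restriction of $\sigma$ to $O$. This gives the count in (a). In (c), the number of restrictions is the index in $\Gamma$ of the subgroup in which $\pi$ fixes $O$ pointwise. By repeated use of the orbit--stabilizer theorem, this index is $\prod_is_i$.

In (b), the possible values of $\sigma(i)$ are exactly the elements of $F_i\cap Q_i$, because an edge $i\to k$ within a component extends to a cycle in that component. For a DAG, Lemma~\ref{lem:dag}(ii) gives $F_i\cap Q_i=Q_i$ and shows that the $Q_i$ are disjoint. The choices are then independent, and there are $\prod_iq_i$ of them.

\emph{Step 5: comparison.} Let $G$ be a DAG. By Step 3, list (c) is contained in list (a), so $s_i\le a_i$. Also $A_i\subseteq Q_i$ and $\des_o$ is constant on $Q_i$, so $a_i\le q_i\le r_i$. If $G$ is transitively closed, then $\des_o(u)\subseteq C_u$, and the columns indexed by $C_u$ span $\R^{\des_o(u)}$. Thus $F_u=\{v:\des_o(v)\subseteq\des_o(u)\}$. Exchanging $i$ with a latent vertex that has the same observed descendants then preserves every $F_u$. This gives $s_i=r_i$.
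\end{proof}

\begin{remark}\label{rem:nonminimal}
If $G$ is not minimal, apply the theorem to the graph $G'$ of Lemma~\ref{lem:reduce}. Lists (a) and (b) remain exact. List (c) contains all effects of compatible models on $G$, and it is exact when the noises are infinitely divisible.
\end{remark}

Example~\ref{ex:tuned} has $q_x=1<r_x=2$. Example~\ref{ex:known} has $s_x=1<a_x=4$: to obtain the root $k$, start the peeling with $(v,e)$ for any $v\in F_e\setminus\{k\}$. The middle inequality can also be strict.

\begin{example}
In Example~\ref{ex:known}, replace $e$ by five latent vertices with edges
\[
k_1\to x,l;\qquad k_2\to l,l';\qquad k_3\to x,k_2;\qquad k_4\to l',k_1;\qquad k_5\to k_3,k_4 .
\]
Then $F_x=F_l=F_{l'}=V$, each $F_{k_t}$ is the triple $C_{k_t}$, and $Q_x=V\setminus\{y_1,y_2\}$. Every element of $Q_x$ except $k_5$ lies in two of the triples. By \eqref{eq:peel}, every peeling has $v_1=k_5$. So $k_5$ is never a root, and $a_x<q_x$.
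\end{example}

\subsection{Unique Identification of a Single Effect}

In each of the settings (a), (b), (c) of Theorem~\ref{thm:main}, call an effect \emph{identifiable} if, for generic $W$ and every $N$, all compatible models of that setting give it the same value. By Remark~\ref{rem:nonminimal}, the answer is the same for $G$ and $G'$. The next theorem therefore covers all graphs. A \emph{latent walk} is a directed walk of positive length whose interior vertices are latent.

\begin{theorem}\label{thm:single}
Let $G$ be minimal, and let $i,j\in O$ be distinct.
\begin{enumerate}
\item[(i)] Put $K_j=A_j$ in setting (a), $K_j=F_j\cap Q_j$ in setting (b), and $K_j=\{\pi(j):(\pi,\tau)\in\Gamma\}$ in setting (c). Then $T_{ij}$ is identifiable if and only if every path in $G$ from $K_j$ to $i$ contains $j$.
\item[(ii)] Consider setting (c). If $\bar G$ has no latent walk from $j$ to $i$, then $D_{ij}=0$ in every model on $G$. Otherwise, let $\Lambda$ be the set of interior vertices of latent walks in $\bar G$ from $j$ to $i$ or from $i$ to $i$. Then $D_{ij}$ is identifiable if and only if
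\[
\pi(\Lambda\cup\{i\})=\Lambda\cup\{i\}\quad\text{and}\quad\tau(\Lambda)=\Lambda\qquad\text{for all }(\pi,\tau)\in\Gamma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:main}, the compatible values are $M_{ik}/M_{jk}$ for $k\in K_j$. For $k\neq j$, this value equals $M_{ij}/M_{jj}$ exactly when $M_{\{i,j\},\{j,k\}}$ is singular, that is, when $\rho(\{j,k\},\{i,j\})<2$. Two disjoint paths from $\{j,k\}$ to $\{i,j\}$ must consist of the trivial path at $j$ and a path from $k$ to $i$ that avoids $j$. This proves (i). Part (ii) is proved in Appendix C.
\end{proof}

\section{Computational Complexity}

All running times in this section take the graph as input. The sets $F_j\cap Q_j$ are computable in polynomial time. The sets $A_j$ are as well, because peelings can be found greedily. The proof of this fact is in Appendix D.

\begin{algorithm}[h]
\caption{Testing whether $k\in A_i$}\label{alg:peel}
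\begin{algorithmic}[1]
\STATE {\bf Input:} the sets $F_u$ of a DAG, an observed vertex $i$, and $k\in Q_i$.
\STATE $P\leftarrow Q_i$, $J\leftarrow Q_i$.
\WHILE{some $l\in J\setminus\{i\}$ and $v\in(P\cap F_l)\setminus\{k\}$ satisfy $F_l\subseteq F_u$ for all $u\in J$ with $v\in F_u$}
\STATE Take any such pair. Delete $v$ from $P$ and $l$ from $J$.
\ENDWHILE
\STATE {\bf Output:} yes if $P=\{k\}$, and no otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Algorithm~\ref{alg:peel} answers yes if and only if $k\in A_i$.
\end{lemma}

Thus identifiability of total effects in settings (a) and (b) can be decided in polynomial time. The known-graph setting behaves differently.

\begin{theorem}\label{thm:gi}
In setting (c), deciding whether a given total or direct effect is identifiable is equivalent to graph isomorphism under polynomial-time Turing reductions. So is computing $\prod_is_i$. In particular, these problems can be solved in quasipolynomial time. Hardness holds within each of the following classes:
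\begin{enumerate}
\item[(1)] minimal DAGs with three observed vertices in which no latent vertex has an observed parent;
\item[(2)] minimal graphs in which every latent vertex has no parents and two children.
\end{enumerate}
\end{theorem}

\begin{proof}
Take two copies of $V$, and join $v$ in the first to $u$ in the second when $v\in F_u$. Use one color for the first copy, another for the latent vertices of the second, and a separate color for each observed vertex of the second. The automorphism group of this colored graph is $\Gamma$. Its generators and orbits can be computed in polynomial time with a graph isomorphism oracle \citep{mathon}. Giving separate colors to $1,\dots,i-1$ in the first copy yields $s_i$. The condition of Theorem~\ref{thm:single}(ii) needs checking only on generators. The quasipolynomial bound follows from \citet{babai}.

For hardness, let $U$ be a simple undirected graph of minimum degree at least two, with a marked vertex $x$. Deciding whether an automorphism of $U$ moves $x$ is as hard as graph isomorphism. To see this, write $B^+$ for an undirected graph $B$ with a new vertex, the apex, joined to all others. Note that $B^+$ determines $B$ up to isomorphism. Given nonempty $B_1,B_2$, put $U_t=(B_t^+\sqcup B_t^+)^+$. This graph is connected, has minimum degree at least two, and its apex is the only vertex adjacent to all others. So an automorphism of $U_1\sqcup U_2$ moves the apex of $U_1$ if and only if $B_1\cong B_2$.

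(1) We encode $U$ by points and lines in a plane, a device familiar from matroid isomorphism \citep[cf.][]{rao}. The observed vertices of $G$ are $x$ and two new vertices $y_1,y_2$, with $x\to y_1,y_2$. Each other vertex of $U$ is latent and points to $x,y_1,y_2$. Each edge $e=\{a,b\}$ of $U$ becomes a latent vertex with $e\to a,b$.

Every set $Y$ of at most three vertices from $V(U)\cup\{y_1,y_2\}$ has $\rho(Y)=|Y|$. A vertex $e$ can be routed through either endpoint, and two distinct edges never have the same pair of endpoints. It follows that $G$ is minimal, and that $\rho(\{a,b,v\})=3$ whenever $e=\{a,b\}$ and $v\notin\{e,a,b\}$. Therefore
\[
F_{y_t}=\{y_t\},\qquad F_a=V\quad(a\in V(U)),\qquad F_e=\{e,a,b\}.
\]
A permutation $\pi$ thus occurs in $\Gamma$ exactly when it fixes $y_1,y_2$ and permutes the triples $F_e$. Vertices of $U$ lie in at least two triples, and edges of $U$ lie in exactly one. So these permutations are precisely the automorphisms of $U$, and $\prod_is_i$ is the size of the orbit of $x$. By Theorem~\ref{thm:single}(i), $T_{y_1x}$ is identifiable if and only if no automorphism moves $x$. The same holds for $D_{y_1x}$, which equals $T_{y_1x}$ in every model on $G$.

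(2) Let $O=V(U)$, and include all directed edges between observed vertices. Add a latent vertex $e\to a,b$ for every edge $e=\{a,b\}$ of $U$. As before, $G$ is minimal, $F_a=V$ and $F_e=\{e,a,b\}$. So $\Gamma$ is the automorphism group of $U$, and $\prod_is_i$ is its order. Fix an observed $j\ne x$. By Theorem~\ref{thm:single}(i), $T_{jx}$ is identifiable if and only if no automorphism moves $x$. By part (ii), the same is true of $D_{xj}$, for which $\Lambda$ is the set of edges of $U$ at $x$.
\end{proof}

\section{Conclusions}

We determined the causal effects compatible with a generic linear non-Gaussian model, allowing any latent structure and any feedback. They are indexed by peelings of the closure when only acyclicity is known, by its cycle covers when nothing is known, and by the group $\Gamma$ when the graph is known. The descendant-set count $\prod_ir_i$ is recovered for transitively closed DAGs. With a known graph, identifiability of each total and direct effect has an exact criterion, and deciding it is equivalent to graph isomorphism. These are statements about the population distribution. We have not addressed estimation from samples, the cost of recovering the closure from an ICA output, or an efficient criterion for single direct effects when the graph is unknown.

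\appendix

\section*{Appendix A. Proof of Lemma~\ref{lem:reduce}}

It suffices to remove a nonempty set $E$ of latent vertices from a non-minimal graph with properties (i) and (ii), and then to iterate.

If some vertices have no path to $O$, let $E$ be the set of them. No edge leaves $E$, so we simply delete these vertices and their equations. Properties (i) and (ii) are immediate.

Otherwise $\rho(\{u,v\})=1$ for some $u\ne v$. By Menger's theorem, one vertex $c$ meets every path from $\{u,v\}$ to $O$. Let $E$ consist of the vertices other than $c$ all of whose paths to $O$ contain $c$. This set is nonempty and latent. Every edge leaving it ends at $c$, and each of its vertices reaches $c$ through $E$. Put $R=V\setminus E$. Form $G'$ by deleting $E$ and adding an edge $u'\to c$ for each $u'\in R\setminus\{c\}$ with a child in $E$. New edges stand for paths of $G$, so acyclicity is preserved.

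Eliminating $X_E$ gives $W'X_R=N'$, where
\[
W'=W_{R,R}-e_c\,y\,W_{E,R},\qquad N'=N_R-e_c\,y\,N_E,\qquad y=W_{c,E}W_{E,E}^{-1}.
\]
The Schur complement $W'$ lies in $\cW(G')$. Its principal minors are ratios of principal minors of $W$, and $M(W')=M_{O,R}$. The new noises are independent and non-Gaussian, and they are infinitely divisible if the old ones are. So we have a model on $G'$ with the same observed law and effects.

Fix generic values for the columns of $W$ indexed by $E$. Every entry of $y$ is then nonzero, so $W\mapsto W'$ is a linear surjection from the remaining columns onto $\cW(G')$. Hence the reduction is dominant, and a generic $W'$ has a preimage with nonzero principal minors. By Proposition~\ref{prop:link}, $\rho_{G'}$ is the restriction of $\rho_G$ to subsets of $R$, so rank faithfulness is preserved. This proves (i).

For (ii), split the infinitely divisible noise $N'_c$ in law into $|E|+1$ independent, identically distributed summands. They are non-Gaussian and infinitely divisible. Use them as $N_c$ and as $-y_hN_h$ for $h\in E$. \qed

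\section*{Appendix B. Proof of Lemma~\ref{lem:ranks}}

We prove that in any graph, for every flat $Y$ and every $x\in O$,
\begin{align}
F_x\subseteq Y\ &\Longleftrightarrow\ \rho(Y,O\setminus\{x\})<\rho(Y),\label{eq:obs}\\
|\{l\in L:F_l\subseteq Y\}|&=|Y|-\rho(Y).\label{eq:lat}
\end{align}
By \eqref{eq:obs}, $F_x$ is the smallest flat satisfying a condition on $\rho$. By \eqref{eq:lat} and induction over flats ordered by inclusion, $\rho$ determines how many latent $l$ have $F_l=Y$. So $\pi(F_x^H)=F^G_x$, and the families $(\pi F^H_l)_{l\in L}$ and $(F_l^G)_{l\in L}$ agree up to order. This is the lemma.

Fix a rank-faithful $W$. Since $Y$ is a flat, $F_u\subseteq Y$ is equivalent to $C_u\subseteq Y$, and $c\in Y$ is equivalent to $e_c\in\R^Y+\ker M$.

The right side of \eqref{eq:obs} says that $e_x\in\spn\{m_y:y\in Y\}$. By \eqref{eq:basic}, this means $w_x\in\R^Y+\ker M$, which holds if $C_x\subseteq Y$. Conversely, assume the right side, and let $c\in C_x$. Replacing $w_x$ by $w_x+\varepsilon e_c$ with small $\varepsilon\neq0$ preserves rank faithfulness and does not change $\ker M$. Thus both $w_x$ and $w_x+\varepsilon e_c$ lie in $\R^Y+\ker M$, and so $c\in Y$.

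For \eqref{eq:lat}, consider $B=W_{V\setminus Y,L}$. Its kernel is isomorphic to $\R^Y\cap\ker M$, which has dimension $|Y|-\rho(Y)$. This dimension is therefore unchanged by small perturbations of $W$ within $\cW(G)$. The columns of $B$ with $C_l\subseteq Y$ are zero. It remains to show that every $\lambda\in\ker B$ vanishes at all other $l$.

Suppose that $\lambda_l\ne0$ and $c\in C_l\setminus Y$. Then $e_l^\top$ is not in the row space of $B$. Also $e_c$ is not in the column space of $B$, because $e_c\notin\R^Y+\ker M$. So adding $\varepsilon e_ce_l^\top$ raises the rank of $B$ for every $\varepsilon\ne0$. This perturbation stays within $\cW(G)$, a contradiction. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:single}(ii)}

We work with rational functions of $W\in\cW(\bar G)$. Expanding $W_{L,L}^{-1}$ as a power series in its off-diagonal entries writes $S_{ij}$, and also $S_{ii}-W_{ii}$, as a sum over latent walks ending at $i$ and starting at $j$ and $i$, respectively. If there is no latent walk from $j$ to $i$, then $S_{ij}=0$ identically, in particular on $\cW(G)$.

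Assume that there is such a walk, so that $S_{ij}\neq0$. Put $f=-S_{ij}/S_{ii}$ and $R=\Lambda\cup\{i\}$. By Theorem~\ref{thm:main}(c) and Lemma~\ref{lem:birational}, $D_{ij}$ is identifiable if and only if $f\circ\Theta=f$ for all the maps $\Theta$ in \eqref{eq:theta}. The walk expansions involve no latent vertex outside $\Lambda$, so we may replace $L$ by $\Lambda$ in $S_{ij}$ and $S_{ii}$. The Schur determinant formula gives
\begin{equation}\label{eq:ratio}
f=-\frac{\det W_{R,\,\Lambda\cup\{j\}}}{\det W_{R,\,\Lambda\cup\{i\}}},
\end{equation}
where $\Lambda$ is listed first, in the same order, in each index set. If $\pi(R)=R$ and $\tau(\Lambda)=\Lambda$, then $\Theta$ multiplies both determinants by the same sign. This proves sufficiency.

For necessity, we show that $f$ depends on $W_{vv}$ for every $v\in R$. The variable $W_{ii}$ occurs in $S_{ii}$ and not in $S_{ij}$, which settles $v=i$. For $l\in\Lambda$ and $h\in\{i,j\}$ put
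\[
y_l=(W_{i,L}W_{L,L}^{-1})_l,\qquad z^h_l=(W_{L,L}^{-1}W_{L,h})_l .
\]
These functions are nonzero exactly when there is a latent walk from $l$ to $i$, or from $h$ to $l$, respectively. So $y_l\ne0$, and at least one of $z^i_l,z^j_l$ is nonzero. From $\partial S_{ih}/\partial W_{ll}=y_lz_l^h$ we get
\[
\frac{\partial f}{\partial W_{ll}}=-\frac{y_l\,(z^j_lS_{ii}-z^i_lS_{ij})}{S_{ii}^2}.
\]
If $z_l^j\ne0$, the expression in parentheses is nonzero, because its coefficient of $W_{ii}$ is $z^j_l$. If $z^j_l=0$, it equals $-z^i_lS_{ij}\neq0$.

Together with \eqref{eq:ratio}, this shows that the rows of $W$ on which $f$ depends are exactly those in $R$. Likewise, the latent columns on which it depends are exactly those in $\Lambda$. For $f\circ\Theta$ the corresponding sets are $\pi(R)$ and $\tau(\Lambda)$. So $f\circ\Theta=f$ forces $\pi(R)=R$ and $\tau(\Lambda)=\Lambda$. \qed

\section*{Appendix D. Proof of Lemma~\ref{lem:greedy}}

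If the algorithm answers yes, the deleted pairs followed by $(k,i)$ form a peeling, since $k\in F_i$ by Lemma~\ref{lem:dag}(ii).

For the converse, call a state $(P,J)$ \emph{good} if $P$ and $J$ have listings $(v_t)$ and $(u_t)$ that end with $(v_n,u_n)=(k,i)$, satisfy $v_t\in F_{u_t}$, and satisfy \eqref{eq:peel}. The initial state is good if $k\in A_i$. In a good state with $n>1$, the pair $(v_1,u_1)$ can be deleted, so the algorithm does not stop. It suffices to prove that every permitted deletion leads from a good state to a good state.

Let $(v,l)$ be the deleted pair, and write $v=v_a$, so that $a<n$. Let $b$ be the least index with $F_{u_b}=F_l$. Then $b<n$, and by exchanging two vertices with equal sets we may assume $u_b=l$. Since $v\in F_{u_a}$, the deletion rule gives $F_l\subseteq F_{u_a}$. If $a<b$, then \eqref{eq:peel} gives the reverse inclusion, contrary to the choice of $b$. Hence $b\le a$.

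For every $s\ge b$, condition \eqref{eq:peel} and the deletion rule give
\[
v_b\in F_{u_s}\iff F_l\subseteq F_{u_s}\iff v\in F_{u_s}.
\]
The requirements on position $t$ involve $v_t$ only through its membership in the sets $F_{u_s}$ with $s\ge t$. So they remain true when $v_a$ and $v_b$ are exchanged. The new sequence contains the pair $(v,l)$, and omitting that pair shows that the new state is good. \qed

\begin{thebibliography}{99}

\bibitem[Adams et al.(2021)]{adams}
J.~Adams, N.~R. Hansen, and K.~Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. \emph{NeurIPS}, 2021.

\bibitem[Babai(2016)]{babai}
L.~Babai. Graph isomorphism in quasipolynomial time. \emph{STOC}, 2016.

\bibitem[Bondy(1972)]{bondy}
J.~A. Bondy. Presentations of transversal matroids. \emph{J. London Math. Soc.} (2), 5, 1972.

\bibitem[Boushehrian et al.(2026)]{boushehrian}
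A.~Boushehrian, S.~Salehkaleybar, and N.~Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

\bibitem[Dai et al.(2026)]{dai}
H.~Dai, I.~Albrecht, P.~Spirtes, and K.~Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. \emph{ICLR}, 2026. arXiv:2603.04780.

\bibitem[Eriksson and Koivunen(2004)]{eriksson}
J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Processing Letters}, 11, 2004.

\bibitem[Hoyer et al.(2008)]{hoyer}
P.~O. Hoyer, S.~Shimizu, A.~J. Kerminen, and M.~Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Int. J. Approximate Reasoning}, 49, 2008.

\bibitem[Ingleton and Piff(1973)]{ingleton}
A.~W. Ingleton and M.~J. Piff. Gammoids and transversal matroids. \emph{J. Combin. Theory Ser. B}, 15, 1973.

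\bibitem[Kagan et al.(1973)]{klr}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}, Chapter 10. Wiley, 1973.

\bibitem[Lacerda et al.(2008)]{lacerda}
G.~Lacerda, P.~Spirtes, J.~Ramsey, and P.~O. Hoyer. Discovering cyclic causal models by independent components analysis. \emph{UAI}, 2008.

\bibitem[Lindstr\"om(1973)]{lindstrom}
B.~Lindstr\"om. On the vector representations of induced matroids. \emph{Bull. London Math. Soc.}, 5, 1973.

\bibitem[Mason(1972)]{mason}
J.~H. Mason. On a class of matroids arising from paths in graphs. \emph{Proc. London Math. Soc.} (3), 25, 1972.

\bibitem[Mathon(1979)]{mathon}
R.~Mathon. A note on the graph isomorphism counting problem. \emph{Information Processing Letters}, 8, 1979.

\bibitem[Rao and Sarma(2009)]{rao}
B.~V. Raghavendra Rao and M.~N. Jayalal Sarma. On the complexity of matroid isomorphism problems. \emph{Computer Science: Theory and Applications}, 2009.

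\bibitem[Salehkaleybar et al.(2020)]{source}
S.~Salehkaleybar, A.~Ghassami, N.~Kiyavash, and K.~Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. \emph{JMLR}, 21, 2020. arXiv:1908.03932.

\bibitem[Schkoda et al.(2024)]{schkoda}
D.~Schkoda, E.~Robeva, and M.~Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

\bibitem[Shimizu et al.(2006)]{shimizu}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{JMLR}, 7, 2006.

\bibitem[Talaska(2012)]{talaska}
K.~Talaska. Determinants of weighted path matrices. arXiv preprint, 2012.

\bibitem[Tramontano et al.(2024)]{tramontano}
D.~Tramontano, Y.~Kivva, S.~Salehkaleybar, M.~Drton, and N.~Kiyavash. Causal effect identification in LiNGAM models with latent confounders. \emph{ICML}, 2024. arXiv:2406.02049.

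\bibitem[Yang et al.(2022)]{yang}
Y.~Yang, A.~Ghassami, M.~Nafea, N.~Kiyavash, K.~Zhang, and I.~Shpitser. Causal discovery in linear latent variable models subject to measurement error. \emph{NeurIPS}, 2022. arXiv:2211.03984.

\end{thebibliography}

\end{document}
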